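\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Communicating entity references when the views differ adversarially}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A sender wants to point out an entity to a receiver whose records have been tampered with. We ask how much shared names and dialogue help. The world is a graph on $N$ nodes whose arc labels are drawn independently from a fixed distribution, and $K\le N/2$ nodes have shared names. An adversary who knows the protocol, including its coins, alters up to $t$ labels at every node of the receiver's copy. For $\log^3N\le b\le N\log N$, we show that the largest $t$ that a $b$-bit protocol can withstand has order
\[
\frac{\sqrt{Nb}+b}{\log b}+\min\{K,\sqrt{Kb}\}.
\]
A single message attains this, and no encoding or dialogue does better. In this range, sharing $N/\log^2N$ names gains only a constant factor over sharing none. The proof rests on a transportation inequality for graphs with interchangeable nodes, which improves Marton's bound by up to a logarithmic factor.
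\end{abstract}

\section{Introduction}

Two systems that lack a common identifier for an entity can still talk about it, by relating it to entities for which they do have common identifiers. Guha \cite{Guha} modelled this on a random labelled graph with $N$ nodes and argued that a number of shared names proportional to $\log N$ is enough. When the two parties see different versions of the graph, he proposed adding redundancy, as one would on a noisy channel.

In that analysis the differences between the views are random. But records are also edited on purpose, and an editor who knows how references are resolved can try to redirect one. In this paper, we ask what a shared name is worth against such an editor.

\subsection{Problem Model}

The sender holds a graph and a target node. The receiver holds a copy in which at most $t$ arc labels at each node have been altered. Apart from $K$ nodes with shared names, the two parties use unrelated identifiers. They exchange $b$ bits, and the receiver must then find the target, whichever alterations were made.

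We place no restriction on the description language. A message may be a list of facts, a table of statistics, a hash or anything else, and the receiver may ask questions.

\subsection{Summary of Results}

The following statements concern independent arc labels with a fixed distribution, $K\le N/2$, and an adversary from whom no coins are hidden. In items 2--4 we assume $N^{1/2+\delta}\le t\le\varepsilon_0N$, where $\delta>0$ is fixed and $\varepsilon_0$ is a small constant.

\begin{enumerate}
\item \emph{The tradeoff.} For $\log^3N\le b\le N\log N$, the number of alterations per node that $b$ bits can withstand is, up to constant factors,
\begin{equation}\label{eq:tau}
\tau=\frac{\sqrt{Nb}+b}{\log b}+\min\{K,\sqrt{Kb}\}.
\end{equation}
One message achieves this (Theorem~\ref{thm:upper}), and dialogue does not improve it (Theorem~\ref{thm:lower}).

\item \emph{The length of a reference.} With no shared names, the number of bits required has order
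\[
\min\{\,t^2\log^2N/N,\ \ t\log N\,\}.
\]
For $t$ proportional to $N$, one reference costs as much as writing out $N$ names.

\item \emph{The value of shared names.} This order is unchanged for $K\le\max\{N/\log^2N,\varepsilon_0t\}$. It becomes $t^2/K$ for $K\ge\max\{N/\log^2N,t/\varepsilon_0\}$.

\item \emph{The form of a reference.} Optimal messages can be far shorter than the number of alterations they withstand. At $t=N^{0.6}$, order $N^{0.2}\log^2N$ bits suffice, whereas a list of facts that singles out the target needs more than $N^{0.6}$ entries.
\end{enumerate}

Most of the work is in the impossibility result. We prove that any $b$ bits of knowledge about a random graph, if they do not depend on private identifiers, can be erased by changing $O(\tau)$ labels at each node (Theorem~\ref{thm:erase}).

\section{Outline of paper}

Sections 3--5 give the model, earlier work and notation. Section 6 constructs three kinds of descriptions, one for each term of \eqref{eq:tau}. Section 7 proves the erasure theorem. Section 8 deduces from it that these descriptions are optimal.

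\section{Communication model}

\begin{enumerate}
\item The nodes are $V=\{1,\dots,N\}$. A graph $x$ gives each unordered pair $uw$ a label $x_{uw}$ from a finite set $\Sigma$. As in \cite{Guha}, the absence of an arc counts as a label. The distance between two graphs is
\[
d(x,y)=\max_{u}\ \#\{w: x_{uw}\ne y_{uw}\}.
\]

\item A fixed set $S$ of $K\le N/2$ nodes have shared names. A \emph{renaming} is a permutation $\pi$ of $V$ that fixes every node of $S$. It acts on graphs by $(\pi y)_{\pi(u)\pi(w)}=y_{uw}$.

\item In a \emph{$b$-bit protocol}, the sender is given a graph $x$ and a target $v\notin S$, and the receiver is given a graph. They exchange at most $b$ bits, in any number of rounds. The receiver then outputs a node.

\item The protocol \emph{tolerates $t$} at $(x,v)$ if, for every $y$ with $d(x,y)\le t$ and every renaming $\pi$, the receiver outputs $\pi(v)$ when given $\pi y$.
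\end{enumerate}

\subsection{Simplifying Assumptions}

We do not charge for computation. We also take protocols to be deterministic. By averaging, the impossibility result covers random coins that the adversary sees before choosing $y$. It does not cover coins hidden from the adversary.

\subsection{Examples}

\begin{enumerate}
\item Let $t=0$ and suppose the graph has no nontrivial automorphism. Both parties can order the nodes canonically, and the sender transmits the rank of $v$. This takes $\lceil\log_2N\rceil$ bits and no names.

\item A flat description lists the labels between $v$ and the named nodes. If $K\le t$, the adversary copies those labels onto another node, and the description becomes ambiguous.

\item More generally, let $1\le t\le N/5$ and take any list of at most $t$ true facts, each giving the label of one pair. Some unnamed node $w\neq v$ is not mentioned. The adversary copies the label of each listed pair $vu$ to $wu$. Now $w$ fits the list as well as $v$ does.

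\item Suppose instead that the sender divides $S$ into $b$ groups and reports, for each group, whether $v$ has more neighbours there than expected. Each report typically holds with a margin of about $\sqrt{K/b}$. Removing all the margins takes about $\sqrt{Kb}$ alterations, which can be much more than $b$.
\end{enumerate}

\section{Related Work}

\begin{itemize}
\item {\bf Reference by description}: The framework is due to Guha \cite{Guha}. Guha and Gupta \cite{GG} extend it to ambiguous names and to purely structural descriptions on $O(\log N)$ nodes. Both papers model differences between the views probabilistically. For a single undisturbed random graph, Rybicki, Verbitsky and Zhukovskii \cite{RVZ} compute identifiers of logarithmic length by a distributed algorithm.

\item {\bf Graph alignment}: Correlated random graphs can be aligned without shared names \cite{CK}. In dense graphs, logarithmically many shared names allow efficient alignment \cite{MX}. Ameen and Hajek \cite{AH} allow corrupted nodes. In this literature one party holds both graphs. Robust asymmetry of random graphs \cite{KSV,OWWZ} explains why the target remains well defined after many alterations. Section~\ref{sec:facts} uses the usual counting argument of that subject.

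\item {\bf Reconciliation and hashing}: Mitzenmacher and Morgan \cite{MM} reconcile unlabelled graphs that differ in $D$ arcs using $O(D\log N)$ bits. Here $D$ can be $Nt/2$, so repairing the receiver's view in this way would take order $Nt\log N$ bits. Boyle, LaVigne and Vaikuntanathan \cite{BLV} study hashes of strings that preserve closeness against an adversary who knows the hash function. There, the parties agree on the positions in the strings.

\item {\bf Concentration and robustness}: The closest tool is Marton's coupling \cite{Ma86,Ma96}. It erases $b$ bits of information with $O(\sqrt{Nb})$ changes per node, which leads to the bound $b=\Omega(t^2/N)$. It takes no account of names, so it cannot say what they are worth. Concentration is a known source of adversarial attacks \cite{MDM}. Our $t\log N$ regime resembles the law of robustness of Bubeck and Sellke \cite{BS}, in which a robust fit to $n$ points in dimension $J$ needs about $nJ$ parameters.

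We build on Marton's coupling and borrow two further ideas. That symmetry suppresses low Fourier frequencies comes from Bourgain and Kalai \cite{BK}. Setting aside the few coordinates on which information is concentrated is familiar from lifting theorems \cite{GPW}.
\end{itemize}

\section{Graph model}

Fix a distribution $P$ on $q=|\Sigma|\ge2$ labels, each with positive probability. Let $\mu$ be the law of the graph with independent labels drawn from $P$. This is the labelled Erd\H{o}s--R\'enyi model of \cite{Guha}. The probability that a protocol tolerates $t$ is taken over $X\sim\mu$ and an independent uniform target $v\notin S$.

Logarithms are natural unless marked. Positive constants $c,C$ depend only on $P$ and may change from line to line. Throughout, $N$ is sufficiently large, $b$ is an integer, $\tau$ is given by \eqref{eq:tau}, and
\begin{equation}\label{eq:range}
\log^3N\le b\le N\log N,\qquad 0\le K\le N/2 .
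\end{equation}
In particular $\log N\le b^{1/3}$ and $\tau\ge\sqrt{Nb}/\log b\ge\sqrt N$.

We write $\Ent$, $I$ and $D$ for entropy, mutual information and relative entropy, and $\lambda(f)$ for the mean of $f$ under $\lambda$. Besides the chain rule and convexity of $D$, we use three standard facts \cite{BLM}.
\begin{itemize}
\item \emph{Bounded differences.} If $F$ is a function of independent variables and the $i$th can change it by at most $c_i$, then $\E e^{z(F-\E F)}\le\exp(z^2\sum c_i^2/8)$.
\item \emph{Pinsker's inequality.} The total variation distance between $\lambda$ and $\nu$ is at most $\sqrt{D(\lambda\|\nu)/2}$.
\item \emph{The entropy inequality.} $\lambda(f)\le D(\lambda\|\nu)+\log\nu(e^f)$.
\end{itemize}

For an ordered set of nodes $A$ and a node $u\notin A$, the \emph{column} $x_{A,u}$ is the string of labels between $A$ and $u$.

\section{Descriptions}

\begin{theorem}\label{thm:upper}
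Under \eqref{eq:range}, some protocol with a single message of at most $b$ bits tolerates $c\tau$ with probability $1-o(1)$.
\end{theorem}

We give a protocol for each term of $\tau$, and the parties use the one for the largest term. The decoding rules commute with renamings, so we analyse them with $\pi$ the identity.

Fix a label $\ell_0$ and put $\xi(\ell)=\mathbf 1[\ell=\ell_0]-P(\ell_0)$. The first two protocols send the signs of tallies of $\xi$.

\begin{lemma}\label{lem:tally}
Let $n\ge B$. Let $\ell_1,\dots,\ell_n\sim P$ and $\psi_1,\dots,\psi_n\in\{1,\dots,B\}$ be mutually independent, with $n_j:=\sum_u\Pr(\psi_u=j)\ge n/(2B)$ for every $j$. Put $T_j=\sum_{u:\psi_u=j}\xi(\ell_u)$. Then $\sum_j|T_j|\ge c_1\sqrt{nB}$ with probability at least $1-e^{-cB}$, where $c_1>0$ depends only on $P$.
\end{lemma}

\begin{proof}
We have $\E T_j^2=n_jP(\xi^2)$ and $\E T_j^4\le n_j+3n_j^2\le5n_j^2$. H\"older's inequality gives $\E|T_j|\ge(\E T_j^2)^{3/2}/(\E T_j^4)^{1/2}\ge c\sqrt{n_j}$. So $\sum_j|T_j|$ has mean at least $c\sqrt{nB}$. One pair $(\ell_u,\psi_u)$ changes this sum by at most 2, and bounded differences finishes the proof. \qed
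\end{proof}

\subsection{Tallies over named nodes}

Suppose the term $\min\{K,\sqrt{Kb}\}$ is the largest. Then $K\ge\sqrt N$, so $B=\min\{K,b\}\ge\log^3N$. The parties divide $S$ into $B$ nearly equal groups, with $u$ in group $\psi_u$. The sender forms the tallies with $\ell_u=X_{vu}$ and sends their signs $s_j\in\{\pm1\}$. The receiver outputs the $w\notin S$ with the highest score
\[
\sum_{u\in S}s_{\psi_u}\,\xi(y_{wu}).
\]

First take $y=X$. By Lemma~\ref{lem:tally}, $v$ scores at least $c_1\sqrt{KB}$ with probability $1-o(1)$. The labels between $S$ and any other $w$ are independent of the signs. So the probability that some other node scores half as much is at most $Ne^{-cB}=o(1)$. The adversary moves each score by at most $t$. The protocol therefore tolerates $c\sqrt{KB}=c\min\{K,\sqrt{Kb}\}$.

\subsection{Tallies over unnamed nodes}

Let $b\le N$. We now define the groups by their relations to a few unnamed anchor nodes, which the receiver has to search for.

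Put $B=\lfloor b/2\rfloor$. Choose $J\le C\log b$ so that every string in $\Sigma^J$ has probability at most $1/(2B)$. Filling groups greedily gives a map $\psi:\Sigma^J\to\{1,\dots,B\}$ in which every group has probability at least $1/(2B)$. For signs $s$, a $J$-tuple $A$ of distinct nodes and $w\notin A$, let
\[
\mathrm{score}(s,A,w)=\sum_{u\notin A\cup\{w\}}s_{\psi(y_{A,u})}\,\xi(y_{wu}).
\]
The sum has $n=N-J-1\ge B$ terms. Without looking at the labels, the sender picks disjoint tuples $A_1,A_2$ that avoid $v$. For $i=1,2$ she sends the signs $s^i$ that maximize $\mathrm{score}(s^i,A_i,v)$ in her own graph. The receiver outputs the $w$ that maximizes
\begin{equation}\label{eq:value}
\min_{i=1,2}\ \max_A\ \mathrm{score}(s^i,A,w).
\end{equation}

Take $y=X$. By Lemma~\ref{lem:tally}, the value \eqref{eq:value} at $v$ is at least $c_1\sqrt{nB}$ with probability $1-o(1)$. For $w\ne v$, choose $i$ with $w\notin A_i$. Condition on all labels except those from $w$ to nodes outside $A_i\cup\{v\}$. This determines $s^i$ and every column $X_{A,u}$ with $w\notin A\cup\{u\}$. Apart from at most $J+1$ terms, $\mathrm{score}(s^i,A,w)$ is then a sum of independent centred variables in $[-1,1]$. It exceeds $\frac12c_1\sqrt{nB}$ with probability at most $e^{-cB}$. There are at most $N^{J+1}=e^{o(B)}$ choices of $(A,w)$, so with probability $1-o(1)$ none of them does.

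The adversary can affect at most $(J+1)t$ terms of any score, each by at most 2. The protocol therefore tolerates $c\sqrt{nB}/J\ge c\sqrt{Nb}/\log b$.

\subsection{Lists of facts}\label{sec:facts}

Let $b\ge N$, and let $\rho>0$ be the probability that two independent labels differ. Put
\[
J=\lceil400\rho^{-2}\log N\rceil,\qquad
m=\Big\lfloor\frac{b}{(J+1)\lceil\log_2q\rceil}\Big\rfloor,\qquad
t=\frac{\rho^2m}{100}.
\]
Then $J\le m\le N/2$ and $t\ge cb/\log b$. Without looking at the labels, the sender picks disjoint sets $A$ and $U$ of sizes $J$ and $m$ that avoid $v$. She sends the table of labels with rows $A\cup\{v\}$ and columns $U$. The receiver finds an injection $\phi$ of $A\cup U\cup\{v\}$ into his graph that reproduces each row with at most $t$ mismatches, and outputs $\phi(v)$.

The identity qualifies. Any $\phi$ that qualifies has at most $2t$ mismatches per row when read in $X$ itself. We show that, with probability $1-o(1)$, every injection with this last property fixes $v$.

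Suppose $\phi$ moves at most $\rho m/4$ nodes of $U$, and $\phi(v)=w\ne v$. Then $X_{vu}\ne X_{wu}$ for at most $\rho m/4+2t\le\rho m/2$ nodes $u\in U\setminus\{w\}$. Such a $w$ exists with probability at most $Ne^{-cm}$.

Now fix a $\phi$ that moves more than $\rho m/4$ nodes of $U$. Consider the pairs $e=au$ with $a\in A$ and $u\in U$ moved. At most $J$ of them satisfy $\phi(e)=e$, so at least $\rho Jm/5$ do not. Each set $\{e,\phi(e)\}$ meets at most two others, so we can select at least $\rho Jm/15$ disjoint ones. For these, the events $X_e\ne X_{\phi(e)}$ are independent and have probability $\rho$. At most $2tJ=\rho^2Jm/50$ of them may occur, which is less than half the mean. By the Chernoff bound this has probability at most $e^{-\rho^2Jm/120}\le N^{-10m/3}$. There are at most $N^{3m}$ injections. This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Erasing shared knowledge}

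Fix $v_0\notin S$ and let $R=S\cup\{v_0\}$. Let $\Gamma$ be the group of permutations that fix every node of $R$. It acts on graphs, on sets of nodes and on vectors indexed by nodes. It acts trivially on a message $M$, which is any random variable with finitely many values. A tuple of random objects is \emph{symmetric} if $\Gamma$ preserves its joint law.

\begin{theorem}\label{thm:erase}
Assume \eqref{eq:range}. Let $X\sim\mu$, let $(X,M)$ be symmetric, and let $I(X;M)\le b$. Then $(X,M)$ can be coupled with a graph $\widetilde X\sim\mu$ that is independent of $M$, so that for all $t>0$
\[
\Pr\big(d(X,\widetilde X)>t\big)\le\frac{C\tau}{t}+\frac{C}{\sqrt{\log b}} .
\]
\end{theorem}

Marton's coupling spreads its changes so that only a few nodes receive more than $\tau$ of them. For the columns between these nodes and the rest, symmetry provides a cheaper coupling. We cannot tell in advance which nodes will need it, so we erase in small rounds and switch a node to the cheaper coupling once it has used up its allowance.

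\subsection{Erasing one column}

Let $J\ge1$ and $\nu=P^J$. A function $f$ on $\Sigma^J$ is \emph{$\omega$-Lipschitz} if coordinate $i$ can change it by at most $\omega_i$. Let $\mathcal L_J$ be the set of $f$ with $\nu(f)=0$ that are $\omega$-Lipschitz for some $\omega$ with $\sum_i\omega_i\le1$. Such functions satisfy $|f|\le1$. We first approximate this class to accuracy $1/L$ by a small finite set.

\begin{lemma}\label{lem:net}
For $L\ge1$ there is a set $\mathcal F_J\subset\mathcal L_J$ with $\log|\mathcal F_J|\le2J+CLe^{qL}$ such that every $f\in\mathcal L_J$ has a $g\in\mathcal F_J$ satisfying
\[
\nu\big(L|f-g|>4r+2\big)\le4e^{-r}\qquad\text{for all }r\ge0 .
\]
\end{lemma}

\begin{proof}
Replace each weight $\omega_i$ of $f$ by $(\lfloor J\omega_i\rfloor+1)/(2J)$. Then $f/2$ is Lipschitz for the new weights, which are positive and sum to at most 1. There are at most $4^J$ such vectors. Fix one, call it $\omega$, and consider the functions assigned to it.

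Give coordinate $i$ the rate $\gamma_i=\max\{0,\log(1/(L\omega_i))\}$. Since $z\log(1/z)\le1/e$,
\begin{equation}\label{eq:rates}
\sum_ie^{-\gamma_i}\le L,\qquad \sum_i\gamma_i\omega_i^2\le\frac1{eL},\qquad
\gamma_i>0\ \Rightarrow\ L\omega_i<1 .
\end{equation}
Take an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ for $P$, and the product basis $(\chi_\alpha)$ for $\nu$. Put $\gamma(\alpha)=\sum_{i:\alpha_i\ne0}\gamma_i$, and call $\alpha$ \emph{low} if $\gamma(\alpha)\le L$. The number of low indices is at most
\[
e^L\sum_\alpha e^{-\gamma(\alpha)}=e^L\prod_i\big(1+(q-1)e^{-\gamma_i}\big)\le e^{qL}.
\]
The vector of low coefficients of $f/2$ lies in the Euclidean unit ball. Put into $\mathcal F_J$ a maximal family of functions for which these vectors are $\eta$-separated, where $\eta=e^{-L}/L$. It has at most $(3/\eta)^{e^{qL}}$ members, which gives the stated size.

Each $f$ now has a $g$ such that $F=(f-g)/2$ is $2\omega$-Lipschitz, satisfies $|F|\le1$, and has low part of norm at most $\eta$. We must show $\nu(L|F|>2r+1)\le4e^{-r}$. This is trivial for $r>L$, so let $s=r/L\le1$.

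Draw $x\sim\nu$, and obtain $x'$ by resampling each coordinate $i$ independently with probability $1-e^{-s\gamma_i}$. Let $F_s(x)=\E[F(x')\mid x]$. Its coefficients are $e^{-s\gamma(\alpha)}\widehat F(\alpha)$. The variance of $F$ in coordinate $i$ is at most $\omega_i^2$, so
\[
\sum_\alpha\gamma(\alpha)\widehat F(\alpha)^2\le\sum_i\gamma_i\omega_i^2\le1/L .
\]
Hence $\nu(F_s^2)\le\eta^2+e^{-2r}/L^2\le2e^{-2r}/L^2$, and
\begin{equation}\label{eq:smooth}
\nu(L|F_s|>1)\le2e^{-2r}.
\end{equation}

Next condition on the set $A$ of resampled coordinates and on $x$ outside $A$. Then $F(x)-F(x')$ is a centred function of $2|A|$ independent variables. By bounded differences, the conditional mean of $e^{\pm L(F(x)-F(x'))}$ is at most $\exp(L^2\sum_{i\in A}\omega_i^2)$. Average over $A$, and use Jensen's inequality and \eqref{eq:rates}:
\[
\nu\big(e^{\pm L(F-F_s)}\big)\le\prod_i\Big(1+s\gamma_i\big(e^{L^2\omega_i^2}-1\big)\Big)
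\le\exp\Big(2sL^2\sum_i\gamma_i\omega_i^2\Big)\le e^{r}.
\]
So $\nu(L|F-F_s|>2r)\le2e^{-r}$. Together with \eqref{eq:smooth}, this proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:column}
Let $\lambda$ be a law on $\Sigma^J$ and $\beta=D(\lambda\|\nu)$. There is a coupling $(x,x')$ of $\lambda$ and $\nu$ with
\[
\max_i\Pr(x_i\ne x_i')\le\frac{C(\sqrt\beta+\beta)}{L}+\max_{g\in\mathcal F_J}|\lambda(g)| .
\]
\end{lemma}

\begin{proof}
Assume $\beta>0$, since otherwise $\lambda=\nu$. By the minimax theorem, the least possible left side is the maximum, over probability vectors $\omega$, of the least expected value of $\sum_i\omega_i\mathbf 1[x_i\ne x_i']$. By Kantorovich duality, this is $\sup_{f\in\mathcal L_J}\lambda(f)$.

Given $f$, take $g$ from Lemma~\ref{lem:net}. Under $\nu$, the function $L(f-g)$ is centred and has an exponential tail. So $\log\nu(e^{zL(f-g)})\le Cz^2$ for $0<z\le c$. The entropy inequality gives $\lambda(f-g)\le(\beta+Cz^2)/(zL)$. Take $z=\min\{c,\sqrt\beta\}$. \qed
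\end{proof}

\subsection{Erasing a fraction of the knowledge}

From now on, set
\[
L=\frac{\log b}{4q},\qquad h=\lceil\log^3b\rceil,\qquad\kappa=h\log(N+1).
\]
There are at most $e^\kappa$ sets $H$ of at most $h$ nodes. By \eqref{eq:range} and Lemma~\ref{lem:net},
\begin{equation}\label{eq:tests}
\log\#\{(H,g):1\le|H|\le h,\ g\in\mathcal F_{|H|}\}\le\kappa+2h+Cb^{1/4}\log b\le\sqrt b .
\end{equation}

When there are few names, a node can afford to have all its labels towards $R$ changed, and we leave those changes out of the count. Put $R_0=R$ if $K<b$, and $R_0=\emptyset$ otherwise. Let $K_1=|R\setminus R_0|$ and
\[
d_u(x,y)=\#\{w\notin R_0:x_{uw}\ne y_{uw}\}.
\]
In both cases,
\begin{equation}\label{eq:names}
d(x,y)\le\max_ud_u(x,y)+2\tau,\qquad\sqrt{K_1b}\le2\tau .
\end{equation}

\begin{lemma}\label{lem:round}
Let $X\sim\mu$, let $H$ be a random set of at most $h$ nodes, and let $(X,H,M)$ be symmetric. Let $0<\theta\le1$ and $a=I(X;M)+\kappa$. There is a randomized rule, commuting with $\Gamma$, that produces from $(X,H,M)$ a graph $X^+\sim\mu$, a vector $\Lambda\in[0,\infty)^V$ and a number $Z\ge0$ such that:
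\begin{enumerate}
\item[(i)] $I(X^+;M)\le(1-\theta)I(X;M)+2\Ent(H)$;
\item[(ii)] $d_u(X,X^+)\le\Lambda_u+Z$ for every $u$, and $\Lambda_u=0$ for $u\in H$;
\item[(iii)] $\E\|\Lambda\|_2^2\le C\theta^2Na$;
\item[(iv)] $\displaystyle\E Z\le C\theta\Big(\frac{\sqrt{Na}+a}{\log b}+\sqrt{(K_1+h)a}+\sqrt N\,b^{1/4}\Big)+C(h+\log N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the coupling.} Order $V$ uniformly at random, independently of everything else. Expose $X$ in blocks that follow this order. If $H\neq\emptyset$, the first blocks are the columns $X_{H,w}$ with $w\notin R\cup H$. The remaining pairs then follow one at a time.

Let $\lambda_i$ be the law of block $i$ given $M$, $H$, the order and the earlier blocks. Let $\nu_i$ be its law under $\mu$, and let $\beta_i=D(\lambda_i\|\nu_i)$. By the chain rule,
\begin{equation}\label{eq:chain}
\E\sum_i\beta_i=I(X;M,H)\le I(X;M)+\Ent(H)\le a .
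\end{equation}
Couple $\lambda_i$ with $\nu_i$, using Lemma~\ref{lem:column} for a column and a maximal coupling for a single pair. Build a graph $X'$ block by block, with fresh randomness. With probability $\theta$, replace the block of $X$ by its partner under the coupling, and otherwise keep it.

The earlier blocks of $X'$ were generated from the earlier blocks of $X$, so conditioning on them too does not change $\lambda_i$. Given the whole past, a pair $e$ in block $i$ therefore changes with probability at most $\theta p_e$. For a single pair we take $p_e=\sqrt{\beta_i}$, by Pinsker's inequality. For a column we take
\[
p_e=\frac{C(\sqrt{\beta_i}+\beta_i)}{L}+\epsilon_i,\qquad
\epsilon_i=\max_{g\in\mathcal F_{|H|}}|\lambda_i(g)| .
\]

\emph{Step 2: the use of symmetry.} Suppose $k$ columns remain, including block $i$. Permuting the corresponding $k$ nodes fixes $R$, $H$ and the earlier columns. The remaining columns are therefore conditionally exchangeable. So $\lambda_i(g)$ is the conditional expectation of the average of $g$ over the last $k$ columns.

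Let $\Delta_k$ be the largest absolute value of such an average, over all pairs $(H',g)$ counted in \eqref{eq:tests} for which $H'$ has at least $k$ columns. Then $\epsilon_i$ is at most the conditional expectation of $\Delta_k$. Given only the order, $X$ has law $\mu$, and each average is over $k$ independent centred terms in $[-1,1]$. Bounded differences and \eqref{eq:tests} give $\E\Delta_k\le Cb^{1/4}/\sqrt k$. Summing over $k$,
\begin{equation}\label{eq:eps}
\E\sum_{\text{columns }i}\epsilon_i\le C\sqrt N\,b^{1/4}.
\end{equation}

\emph{Step 3: counting changes.} Let $E_u$ consist of the pairs $uw$ with $w\notin R_0$, omitting the column $X_{H,u}$ if it is one of the blocks. At most $h$ pairs are omitted, and each block contains at most one pair of $E_u$. Let $n_u$ be the number of changed pairs in $E_u$, and let $Q_u=\sum_{e\in E_u}p_e$.

Each $p_e$ is determined before its block is exposed. The exponential of the indicator that $e$ changes has conditional mean at most $\exp(2\theta p_e)$. Hence $\E\exp(n_u-2\theta Q_u)\le1$. It follows that
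\[
Z_0=\max\{0,\ \max_u(n_u-2\theta Q_u)\}\quad\text{satisfies}\quad\E Z_0\le\log(N+1).
\]
Put $\Lambda'_u=2\theta Q_u\mathbf 1[u\notin H]$ and $Z'=Z_0+h+2\theta\max_{u\in H}Q_u$, where an empty maximum is zero. Then (ii) holds for $(X',\Lambda',Z')$.

For $u\notin H$, every pair of $E_u$ is a block by itself. Cauchy--Schwarz gives $\sum_{u\notin H}Q_u^2\le2N\sum_i\beta_i$, so (iii) holds for $\Lambda'$. For $u\in H$, at most $K_1+h$ pairs of $E_u$ lie outside the columns. Writing $\beta=\sum_i\beta_i$, we get
\[
\max_{u\in H}Q_u\le\frac{C(\sqrt{N\beta}+\beta)}{L}+\sum_{\text{columns }i}\epsilon_i+\sqrt{(K_1+h)\beta}.
\]
By \eqref{eq:chain}, \eqref{eq:eps} and Jensen's inequality, (iv) holds for $Z'$.

\emph{Step 4: the information left.} Given the whole past, block $i$ of $X'$ has law $(1-\theta)\lambda_i+\theta\nu_i$. Its relative entropy from $\nu_i$ is at most $(1-\theta)\beta_i$. Apply the chain rule to $X'$, using convexity to forget the earlier blocks of $X$ and then the order. This gives
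\[
I(X';M\mid H)\le\E\,D\big(\mathrm{Law}(X'\mid M,H)\,\|\,\mu\big)\le(1-\theta)I(X;M,H).
\]
By \eqref{eq:chain}, $I(X',H;M)\le(1-\theta)I(X;M)+2\Ent(H)$.

\emph{Step 5: restoring the law.} The graph $X'$ need not have law $\mu$, which Step 2 will require in the next round. We therefore step backwards without consulting $M$. Draw $(X^+,\Lambda'',Z'')$ afresh from the conditional law of $(X,\Lambda',Z')$ given $(X',H)$. Then $X^+\sim\mu$, and (i) follows from Step 4 by data processing.

The tuples $(X^+,X',H,\Lambda'',Z'')$ and $(X,X',H,\Lambda',Z')$ have the same law. So (ii)--(iv) hold with $\Lambda=\Lambda'+\Lambda''$ and $Z=Z'+Z''$. The rule commutes with $\Gamma$ because the order is uniform and $(X,H,M)$ is symmetric. \qed
\end{proof}

\subsection{Erasing all of the knowledge}

\begin{proof}[of Theorem~\ref{thm:erase}]
Let $\theta=1/\log^2b$ and $X^0=X$. For $j=0,\dots,h-1$, apply Lemma~\ref{lem:round} to $(X^j,H_j,M)$ to obtain $(X^{j+1},\Lambda^j,Z^j)$. Here $H_j$ is the set of nodes $u$ whose \emph{load} $\sum_{i<j}\Lambda^i_u$ exceeds $\tau$. If there are more than $h$ such nodes, we declare an \emph{overflow} and take $H_j=\emptyset$. By induction the whole history is symmetric, so the lemma applies in every round.

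Put $a_j=I(X^j;M)+\kappa$. By (i),
\[
a_j\le(1-\theta)^jb+3\kappa/\theta\le(1-\theta)^jb+\sqrt b .
\]
Since $\log b\le\theta h\le2\log b$, this gives
\begin{equation}\label{eq:sums}
\theta\sum_{j<h}\sqrt{a_j}\le3\sqrt b,\qquad\theta\sum_{j<h}a_j\le2b,\qquad a_h\le2\sqrt b .
\end{equation}

By (iii) and \eqref{eq:sums}, $\E\|\sum_j\Lambda^j\|_2\le C\sqrt{Nb}$. An overflow forces this norm above $\tau\sqrt h\ge\sqrt{Nb\log b}$. So an overflow has probability at most $C/\sqrt{\log b}$.

If there is no overflow, the load of a node stops growing as soon as it exceeds $\tau$. In that case (ii) gives
\[
\max_ud_u(X,X^h)\le\tau+\max_j\|\Lambda^j\|_2+\sum_jZ^j .
\]
The right side has mean at most $C\tau$. Indeed, (iii), (iv), \eqref{eq:names} and \eqref{eq:sums} give
\begin{align*}
\E\max_j\|\Lambda^j\|_2&\le\Big(\sum_j\E\|\Lambda^j\|_2^2\Big)^{1/2}\le C\sqrt{\theta Nb}\le C\tau,\\
\E\sum_jZ^j&\le C\Big(\frac{\sqrt{Nb}+b}{\log b}+\sqrt{(K_1+h)b}+\sqrt N\,b^{1/4}\log b+h(h+\log N)\Big)\le C\tau .
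\end{align*}

Finally, apply Lemma~\ref{lem:round} to $X^h$ with $\theta=1$ and $H=\emptyset$, and call the result $\widetilde X$. It has law $\mu$, and by (i) it is independent of $M$. Since $a_h\le2\sqrt b$, parts (ii)--(iv) give $\E\max_ud_u(X^h,\widetilde X)\le C\sqrt N\,b^{1/4}\le C\tau$.

By \eqref{eq:names}, outside the overflow event $d(X,\widetilde X)$ is bounded by a variable of mean at most $C\tau$. Markov's inequality finishes the proof. \qed
\end{proof}

\section{Minimum Communication Required}

We run the protocol on two unrelated worlds, where it must fail. We then use Theorem~\ref{thm:erase} to bring the two worlds close together without changing the conversation.

\begin{theorem}\label{thm:lower}
Under \eqref{eq:range}, every $b$-bit protocol, with any number of rounds, tolerates $t>0$ with probability at most $C\tau/t+C/\sqrt{\log b}$.
\end{theorem}

\begin{proof}
Let $X,Y\sim\mu$ and let $\pi_1,\pi_2$ be uniform renamings, all independent. Give the sender $(\pi_1X,\pi_1(v_0))$, which has the law prescribed in Section 5. Give the receiver $\pi_2Y$, and let $M$ be the transcript. The two inputs are jointly independent of $\pi_2$. So the output equals $\pi_2(v_0)$ with probability at most $1/(N-K)\le2/N$.

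For $\sigma\in\Gamma$, replacing $(X,\pi_1)$ by $(\sigma X,\pi_1\sigma^{-1})$ changes neither the joint law nor the inputs. Hence $(X,M)$ is symmetric, and likewise $(Y,M)$. Also $\Ent(M)\le b$. Theorem~\ref{thm:erase} supplies graphs $\widetilde X$ and $\widetilde Y$, each with law $\mu$ and independent of $M$.

Now perform a second experiment. Draw $M$, and independently draw $G\sim\mu$. Draw $(X,\pi_1)$ from its conditional law given $M$ and $\widetilde X=G$. Draw $(Y,\pi_2)$ from its conditional law given $M$ and $\widetilde Y=G$. Each of $(M,X,\pi_1)$ and $(M,Y,\pi_2)$ keeps its original law. The triangle inequality through $G$ gives
\[
\Pr\big(d(X,Y)>t\big)\le C\tau/t+C/\sqrt{\log b}.
\]

The pairs of inputs that produce a given transcript form a product set \cite{KN}. Each party's input is consistent with $M$, so running the protocol in the second experiment again produces $M$. The output is a function of $(M,\pi_2Y)$. It therefore still equals $\pi_2(v_0)$ with probability at most $2/N$.

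On the other hand, suppose that $d(X,Y)\le t$ and that the protocol tolerates $t$ at the sender's input. Taking $y=\pi_1Y$ and $\pi=\pi_2\pi_1^{-1}$ in the definition shows that the output is $\pi_2(v_0)$. So the probability of tolerating $t$ is at most $2/N+\Pr(d(X,Y)>t)$. \qed
\end{proof}

\subsection{Description Length}

Let $b^*(t,K)$ be the least number of bits with which some protocol tolerates $t$ with probability at least $1/2$.

\begin{corollary}\label{cor:length}
There is an $\varepsilon_0>0$, depending only on $P$, with the following property. Fix $0<\delta<1/2$, and let $N^{1/2+\delta}\le t\le\varepsilon_0N$ and $K\le N/2$. Up to factors depending only on $P$ and $\delta$,
\[
b^*(t,K)\asymp
\begin{cases}
\min\{t^2\log^2N/N,\ t\log N\}&\text{if }K\le\max\{N/\log^2N,\ \varepsilon_0t\},\\[2pt]
t^2/K&\text{if }K\ge\max\{N/\log^2N,\ t/\varepsilon_0\}.
\end{cases}
\]
The upper bounds use a single message and succeed with probability $1-o(1)$.
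\end{corollary}

\begin{proof}
Let $b_0$ be the claimed value. We try $b=\lceil Ab_0\rceil$ and $b=\lfloor\eta b_0\rfloor$, choosing first $A=A(P)$ large, then $\varepsilon_0$ small, and then $\eta=\eta(P,\delta)$ small. Both values satisfy \eqref{eq:range} and $\delta\log N\le\log b\le2\log N$.

In the first case, $\max\{\sqrt{Nb_0},b_0\}=t\log N$. The larger value of $b$ gives $\tau\ge\sqrt A\,t/2$. For the smaller value, the term $\min\{K,\sqrt{Kb}\}$ is at most $\max\{\sqrt\eta,\varepsilon_0\}t$, and the rest of $\tau$ is at most $2\sqrt\eta\,t/\delta$.

In the second case, both values of $b$ are at most $K$. Since $K\ge N/\log^2N$, we have $\sqrt{Kb}\le\tau\le(1+2/\delta)\sqrt{Kb}$, while $\sqrt{Kb_0}=t$.

In each case, Theorem~\ref{thm:upper} shows that the larger value suffices, and Theorem~\ref{thm:lower} shows that the smaller one does not. \qed
\end{proof}

\subsection{Discussion}

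\begin{enumerate}
\item The threshold $N/\log^2N$ has a simple reading. Tallies over named nodes are exposed only to the $t$ alterations at the target, but they range over only $K$ nodes. Tallies over unnamed nodes range over the whole graph, but they are also exposed to the alterations at about $\log b$ anchors. Theorem~\ref{thm:lower} shows that no encoding avoids this loss.

\item The distance $\tau$ in Theorem~\ref{thm:erase} is optimal up to a constant factor throughout \eqref{eq:range}. A smaller order would carry over to Theorem~\ref{thm:lower} and contradict Theorem~\ref{thm:upper}.

\item We have not determined the tradeoff for $b<\log^3N$, or for sparse worlds in which $P$ varies with $N$. Our two decoders for unnamed nodes use exhaustive search, and we do not know whether the same lengths can be attained in polynomial time.
\end{enumerate}

\subsection{Communication overhead}

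A shared name for the target would cost $\lceil\log_2N\rceil$ bits, whatever the adversary did. In \cite{Guha}, a description costs a constant factor more than that. In the first case of Corollary~\ref{cor:length}, the factor has order $\min\{t^2\log N/N,\ t\}$, which is polynomial in $N$. When $t=\varepsilon N$ for a fixed $\varepsilon\le\varepsilon_0$, it has order $N$, even if $\varepsilon_0\varepsilon N$ other nodes already have shared names.

\end{document}
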